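# On the Node Sets for Which Multivariate Lagrange Interpolation Has a Cauchy Remainder, with Applications to Discrete Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual feasible bases of the multivariate discrete moment problem are obtained from remainder formulas of Cauchy's type, which have one term for each minimal missing moment and hold throughout $\mathbb R^s$. Such formulas are known for special node sets. We ask which node sets have one.

For interpolation of total degree $m$, the main theorem (Theorem 3.1) gives the complete answer: the nodes must contain a $(\beta_1+1)\times\dots\times(\beta_s+1)$ product set whenever $\beta_1+\dots+\beta_s=m$. For every other node set, Cauchy's error bound fails on $\mathbb R^s$ even with an arbitrary constant factor. The characterization extends to additional univariate moments, provided that the univariate remainders are taken along axis-parallel lines carrying the maximal number of nodes.

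For the bivariate total order problem with at least $m+2$ values of each variable, it follows that the Min and Max Algorithms of Nagy and Prékopa find all bases with such a formula that are dual feasible for every discrete convex function of order $m+1$. Examples show that there are further bases with this dual feasibility property, and that the characterization fails on bounded regions.

**Keywords:** Discrete moment problem, Multivariate Lagrange interpolation, Remainder formula, Higher order convexity, Gröbner basis

## 1 Introduction

Let $X=(X_1,\dots,X_s)$, $s\ge2$, take its values in a known finite grid $Z=Z_1\times\dots\times Z_s$. Suppose that the moments $\mu_\beta=E[X^\beta]$ are given for the multi-indices in

$$H=\{\beta:|\beta|\le m\}\cup\{ke_j:\ 0\le k\le m_j,\ j=1,\dots,s\},\qquad m_j\ge m\ge1. \tag{1}$$

Here $|\beta|$ is the sum of the components of $\beta$, and $e_j$ is the $j$th unit vector. The sharp bounds for $E[f(X)]$ are the optimum values of

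$$\min(\max)\sum_{z\in Z}f(z)p_z\quad\text{subject to}\quad\sum_{z\in Z}z^\beta p_z=\mu_\beta\ \ (\beta\in H),\quad p\ge0. \tag{2}$$

This is the problem studied by Nagy and Prékopa (2000). We call $m_1=\dots=m_s=m$ the *total order case*.

A set $U\subset\mathbb R^s$ is *poised* if every function $f$ agrees on $U$ with exactly one linear combination $Lf$ of the monomials $x^\beta$, $\beta\in H$. The bases of (2) are the poised subsets of $Z$. A basis is dual feasible in the minimization problem if $Lf\le f$ on $Z$, and then $E[Lf(X)]$ is a computable lower bound. The inequalities are reversed for maximization.

In one variable, the sign of $f-Lf$ is read from Cauchy's formula

$$f(z)-Lf(z)=\prod_{u\in U}(z-u)\,\frac{f^{(m+1)}(\xi)}{(m+1)!},$$

which holds for any $m+1$ nodes. Prékopa (1998) and Nagy and Prékopa (2000, Theorem 3.1) proved divided difference analogues for nodes arranged in a staircase. Mádi-Nagy (2009) extended the resulting bivariate algorithm to higher dimensions. In the total order case, for smooth $f$, the staircase formula gives

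$$f(z)-Lf(z)=\sum_{|\alpha|=m+1}q_\alpha(z)\,\frac{D^\alpha f(\xi_\alpha)}{\alpha!},\qquad z\in\mathbb R^s. \tag{3}$$

Substitution of monomials shows that coefficients independent of $f$ can only be

$$q_\alpha=x^\alpha-Lx^\alpha. \tag{4}$$

Thus (3) makes sense for every poised set, and we may ask: **for which node sets is it true?**

We show that it is true exactly for the *box sets* defined in Section 2. Sufficiency follows from a short Newton-type argument. The main contribution is necessity, which holds under a much weaker assumption than (3).

Remainder formulas for arbitrary nodes were given by Ciarlet and Raviart (1972) and Sauer and Xu (1995). They use more terms and directional derivatives. Mean value formulas for staircases also appear in Hecht et al. (2020).

The closest earlier work concerns the "good error formulas" of de Boor (2005). In these, the mean values in (3) are replaced by arbitrary linear operators acting on derivatives. Shekhtman (2006, 2010) examined such formulas for bivariate linear interpolation and showed that they need not exist. Li, Zhang and Dong (2011a) proved their existence, without estimates for the operators, when the ideal of the nodes has the same reduced Gröbner basis for every term order. By Theorems 2.1 and 3.1 below, this Gröbner condition is necessary for (3). Example 6.2 shows that the purely algebraic formula does not imply it.

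Section 2 introduces box sets. Section 3 contains the main theorem, and Section 4 treats additional univariate moments. Section 5 draws the consequences for dual feasible bases. The examples of Section 6 show the limits of the results.

## 2 Divided Differences and Box Sets

Multi-indices are compared componentwise. We call $\alpha$ *mixed* if it has at least two nonzero components. The *corners* of $H$ are the minimal multi-indices outside $H$. They are the mixed $\alpha$ with $|\alpha|=m+1$ and the vectors $(m_j+1)e_j$.

We use (4) for every $\alpha\notin H$, and write $\omega_S(x)=\prod_{c\in S}(x-c)$ for finite $S\subset\mathbb R$. Since $g$ and $Lg$ agree on $U$,

$$L(hg)=L(h\,Lg). \tag{5}$$

A *$\beta$-box* is a set $P=P_1\times\dots\times P_s$ with $|P_j|=\beta_j+1$. Let $[P;f]=[P_1;\dots;P_s;f]$ be the divided difference of order $\beta$ on $P$. We use the following standard facts.

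- It is a linear combination of the values of $f$ on $P$, with all weights nonzero.
- It equals $1$ for $f=x^\beta$, and it vanishes for $f=x^\gamma$ unless $\gamma\ge\beta$.
- For $f\in C^{|\beta|}$ it equals $D^\beta f(\xi)/\beta!$ at some point $\xi$ of the convex hull of $P$.

As in Nagy and Prékopa (2000), a function on a grid is *discrete convex of order $m+1$* if its divided differences of total order $m+1$ are nonnegative.

**Definition 2.1** *A poised set is a box set if it contains a $\beta$-box for every $\beta\in H$.*

It suffices to check the maximal elements $\beta$ of $H$. We say that $q_\alpha$ is *dominated* if all its monomials divide $x^\alpha$.

**Theorem 2.1** *For a poised set $U$ the following are equivalent.*

(a) *$U$ is a box set.*

(b) *$q_\alpha$ is dominated for every corner $\alpha$.*

*If they hold, then for every corner $\alpha$*

$$q_\alpha(x)=\prod_{j:\ \alpha_j>0}\omega_{S_j}(x_j), \tag{6}$$

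*where $S_j$ is the $j$th side of any $(\alpha-e_j)$-box in $U$.*

Condition (b) says that $H$ is the set of standard exponents of $U$ for every term order. Such sets are studied in Li, Zhang and Dong (2011b), Mészáros (2019) and [16]. For subsets of $\{0,1\}^s$, the description by boxes is classical (see Bollobás and Radcliffe (1995)). We include a proof for completeness.

**Proof.** Assume (a). Suppose that $q_\alpha$ contains a monomial $x^\gamma$ with $\gamma\not\le\alpha$, and choose $\gamma$ maximal with this property. Then $\gamma\in H$. The divided difference of $q_\alpha$ on a $\gamma$-box in $U$ equals the coefficient of $x^\gamma$. But $q_\alpha$ vanishes on $U$, a contradiction. This proves (b).

Now let $P\subset U$ be an $(\alpha-e_j)$-box and let $c\in P_j$. The restriction of $q_\alpha$ to $x_j=c$ has degree at most $\alpha_i$ in $x_i$ and vanishes on $\prod_{i\ne j}P_i$. Hence it is zero, and $\omega_{P_j}(x_j)$ divides $q_\alpha$. Comparing degrees and leading coefficients gives (6).

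Conversely, assume (b). If $\gamma\ge\alpha$ for a corner $\alpha$, then $Lx^\gamma=L(x^{\gamma-\alpha}Lx^\alpha)$ by (5). Induction on $|\gamma|$ shows that every $Lx^\gamma$ contains only divisors of $x^\gamma$.

Let $\beta$ be maximal in $H$, and let $\tau(f)=\sum_{u\in U}t_uf(u)$ be the coefficient of $x^\beta$ in $Lf$. Then

$$\tau(x^\beta)=1,\qquad\tau(x^\gamma)=0\ \text{ unless }\gamma\ge\beta. \tag{7}$$

Fix $j$, and let a prime denote omission of the $j$th coordinate. The coefficient of $(x')^{\beta'}$ in the dominated polynomial $q_{\beta+e_j}$ is a monic polynomial $r_j(x_j)$ of degree $\beta_j+1$. Take $c$ with $r_j(c)\ne0$ and put

$$\tau_c(h)=\sum_{u\in U,\ u_j=c}t_uh(u').$$

This equals $\tau(p(x_j)h)$ for a suitable polynomial $p$. By (7), $\tau_c$ annihilates $(x')^{\gamma'}$ unless $\gamma'\ge\beta'$. It also annihilates all multiples of $q_{\beta+e_j}|_{x_j=c}$, which is $r_j(c)(x')^{\beta'}$ plus a combination of proper divisors of $(x')^{\beta'}$. By induction on the degree, $\tau_c$ annihilates every monomial. Hence $t_u=0$ whenever $u_j=c$.

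Since $r_j$ has at most $\beta_j+1$ zeros, $\tau$ is supported in some $\beta$-box $P$. The monomials $x^\gamma$, $\gamma\le\beta$, span the functions on $P$, so (7) gives $\tau=[P;\cdot\,]$. All weights of this functional are nonzero, and therefore $P\subset U$. $\square$

## 3 A Characterization Theorem for the Cauchy Remainder

Let $\|\cdot\|$ denote the supremum norm on $\mathbb R^s$.

**Theorem 3.1** *In the total order case, the following are equivalent for a poised set $U\subset\mathbb R^s$.*

(a) *$U$ is a box set.*

(b) *For every $f\in C^{m+1}(\mathbb R^s)$ and $z\in\mathbb R^s$ there are points $\xi_\alpha$ for which (3) holds.*

(c) *For every finite grid $Z\supset U$ and every discrete convex function $f$ of order $m+1$ on $Z$, we have $f-Lf\ge0$ at the greatest point of $Z$ and $(-1)^{m+1}(f-Lf)\ge0$ at the least point.*

(d) *There are constants $C$ and $R$ such that*

$$|f(z)-Lf(z)|\le C\sum_{|\alpha|=m+1}|q_\alpha(z)|\,\frac{\|D^\alpha f\|}{\alpha!} \tag{8}$$

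*for all compactly supported $f\in C^\infty(\mathbb R^s)$ and all $z$ with $\min_jz_j\ge R$ or $\max_jz_j\le-R$.*

*If $U$ is not a box set, then along some unbounded curve in one of these two orthants, the constant needed in (8) is at least a positive multiple of $\log\max_j|z_j|$.*

Thus Cauchy's bound on $\mathbb R^s$ holds either with $C=1$ or with no constant at all.

**Proof.** *(a) implies (b) and (c).* Let $Z$ be a finite grid containing $U$ and $z$. For $|\beta|=m$ fix a $\beta$-box $P^\beta\subset U$. For $|\alpha|=m+1$, let $i$ be the last index with $\alpha_i>0$ and put $\beta=\alpha-e_i$. We claim that

$$f(z)-Lf(z)=\sum_{|\alpha|=m+1}q_\alpha(z)\,\big[P^\beta_1;\dots;P^\beta_{i-1};P^\beta_i\cup\{z_i\};z_{i+1};\dots;z_s;f\big]. \tag{9}$$

If $z_i\in P_i^\beta$, then $q_\alpha(z)=0$ by (6), and the term is omitted.

Only values on $Z$ occur in (9), so we may suppose that $f$ is a polynomial. Then $f(x)=f(z)+\sum_i(x_i-z_i)g_i(x)$, where

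$$g_i(x)=\frac{f(x_1,\dots,x_i,z_{i+1},\dots,z_s)-f(x_1,\dots,x_{i-1},z_i,\dots,z_s)}{x_i-z_i}. \tag{10}$$

Put $\mathcal E(h)=h(z)-Lh(z)$. For any polynomial $g$, the product $(x_i-z_i)(g-Lg)$ vanishes on $U\cup\{z\}$. For $|\beta|=m$, the coefficient of $x^\beta$ in $Lg$ is $[P^\beta;Lg]=[P^\beta;g]$. Hence

$$\mathcal E\big((x_i-z_i)g\big)=\mathcal E\big((x_i-z_i)Lg\big)=\sum_{|\beta|=m}q_{\beta+e_i}(z)\,[P^\beta;g]. \tag{11}$$

The function $g_i$ does not depend on $x_{i+1},\dots,x_s$. So for $g=g_i$, only the terms with $\beta_{i+1}=\dots=\beta_s=0$ remain. Summation over $i$ proves (9).

The divided difference multiplying $q_\alpha(z)$ has order $\alpha$, which gives (b). By (6), $q_\alpha\ge0$ at the greatest point of $Z$ and $(-1)^{m+1}q_\alpha\ge0$ at the least point. This gives (c).

*Each of (b) and (c) implies (d).* For (b) this is immediate. Assume (c), and let $R$ exceed the absolute values of all coordinates of the nodes. A point $z$ as in (d) is the greatest or least point of the grid generated by $U\cup\{z\}$. The two functions

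$$\sum_{|\alpha|=m+1}\|D^\alpha f\|\,\frac{x^\alpha}{\alpha!}\ \pm\ f$$

are discrete convex of order $m+1$ on this grid. Applying (c) to both gives (8) with $C=1$.

*(d) implies (a).* We need two lemmas. In view of Section 4, we prove them for any $H$ of the form (1). Put

$$A=\{\alpha\notin H:|\alpha|=m+1\},\qquad\rho_\gamma(z)=\frac{(Lx^\gamma)(z)}{z^\gamma}.$$

The first lemma uses a weight vector on a wall of the Gröbner fan of Mora and Robbiano (1988). No results about that fan are needed.

**Lemma 3.2** *Suppose that $Lx^\alpha$ has total degree at most $m$ for all $\alpha\in A$, and that some $q_\alpha$, $\alpha\in A$, is not dominated. Then there is a curve*

$$z(t)=(at^{w_1},\dots,at^{w_s}),\qquad a\ne0,\quad w_1,\dots,w_s>0,$$

*along which all $\rho_\alpha$, $\alpha\in A$, stay bounded as $t\to\infty$. Moreover, for some $\sigma\in A$ with $q_\sigma$ not dominated, one of the following holds.*

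(i) *For $\gamma=\sigma$ and some $\eta>0$, we have $\rho_\gamma(z(t))=1+O(t^{-\eta})$.*

(ii) *For some $\gamma=\sigma+e_i$, the function $\rho_\gamma(z(t))$ has a finite nonzero limit.*

**Proof of Lemma 3.2.** Write $Lx^\alpha=\sum_{|\beta|\le m}c_{\alpha\beta}x^\beta$, and consider the finite set

$$V=\left\{\frac{\alpha-\beta}{|\alpha|-|\beta|}:\ \alpha\in A,\ c_{\alpha\beta}\ne0\right\}.$$

The components of each $v\in V$ sum to $1$. By assumption, some $v\in V$ has a negative component. We can therefore choose a positive vector $w'$ such that the numbers $w'\cdot v$, $v\in V$, are distinct and their minimum $\theta$ is negative. Put $w=w'-\theta(1,\dots,1)$. Then $w$ is positive and $w\cdot v\ge0$ on $V$, with equality for exactly one $v$.

Call $(\alpha,\beta)$ *tight* if $c_{\alpha\beta}\ne0$ and $w\cdot(\alpha-\beta)=0$. Tight pairs exist, and they satisfy $\beta\not\le\alpha$ because $w$ is positive. For given $\alpha$ and $|\beta|$ there is at most one tight pair. Hence the polynomials

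$$\pi_\alpha(\lambda)=\sum_{\beta:\ (\alpha,\beta)\text{ tight}}c_{\alpha\beta}\lambda^{|\alpha|-|\beta|},\qquad\alpha\in A,$$

are not all zero. They have no constant terms. For some $\eta>0$ and every fixed $a\neq0$,

$$\rho_\alpha(z(t))=\pi_\alpha(1/a)+O(t^{-\eta}),\qquad\alpha\in A. \tag{12}$$

This proves the boundedness assertion.

Choose $\sigma\in A$ so that $\pi_\sigma$ is nonzero and has the least possible degree. Then $q_\sigma$ is not dominated. If there is a tight pair $(\sigma,\beta)$ with $|\beta|=m$, put $c=c_{\sigma\beta}$, choose $i$ so that $\beta+e_i$ is mixed, and put $\pi=\pi_{\beta+e_i}$. Otherwise put $c=0$, $\pi=0$ and $i=1$. By (5),

$$\rho_{\sigma+e_i}(z)=\sum_{|\beta|\le m}c_{\sigma\beta}\,z^{\beta-\sigma}\rho_{\beta+e_i}(z).$$

Here $\rho_{\beta+e_i}=1$ if $\beta+e_i\in H$, and (12) applies otherwise. The terms belonging to pairs that are not tight tend to zero along the curve. Consequently, with $\lambda=1/a$,

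$$\lim_{t\to\infty}\rho_{\sigma+e_i}(z(t))=\pi_\sigma(\lambda)-c\lambda+c\lambda\,\pi(\lambda). \tag{13}$$

If the right-hand side is not the zero polynomial, a suitable $a$ gives (ii).

Otherwise $\pi_\sigma=c\lambda(1-\pi)$, so $c\ne0$. If $\pi$ were nonzero, its degree would be less than that of $\pi_\sigma$, contrary to the choice of $\sigma$. Thus $\pi_\sigma=c\lambda$, and $a=c$ gives (i). $\square$

The second lemma uses a logarithmic cutoff. This device is familiar from the failure of uniform estimates between derivatives of equal order (cf. de Leeuw and Mirkil (1964)).

**Lemma 3.3** *Let $z=z(t)$ and $\gamma$ be as in Lemma 3.2. For large $t$ there are compactly supported functions $f_t=x^\gamma\chi_t$, with $\chi_t$ smooth, $0\le\chi_t\le1$ and $\chi_t=1$ on $U$, such that $(f_t-Lf_t)(z)/z^\gamma$ has a nonzero limit, while*

$$\sum_{\alpha\in A}|q_\alpha(z)|\,\|D^\alpha f_t\|=O\!\left(\frac{|z^\gamma|}{\log t}\right). \tag{14}$$

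**Proof of Lemma 3.3.** Introduce the variables $y_j=x_j/z_j$, and let $r$ be the Euclidean norm of $y$. Put $\varepsilon=t^{-\delta}$, where $\delta=\frac12\min_jw_j$. For large $t$ all nodes satisfy $r\le\varepsilon$, while $r>1$ at $x=z$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$\chi_t=\psi\!\left(2+\frac{\log r}{\log(1/\varepsilon)}\right)\ \text{ in case (i)},\qquad\chi_t=\psi(r/\varepsilon)\ \text{ in case (ii)},$$

with value $1$ at the origin. In both cases $\chi_t=1$ for $r\le\varepsilon$ and $\chi_t=0$ for $r\ge1$. Hence $Lf_t=Lx^\gamma$ and $f_t(z)=0$. Therefore

$$(f_t-Lf_t)(z)/z^\gamma=-\rho_\gamma(z),$$

which has a nonzero limit.

Write $f_t(x)=z^\gamma F(y)$, so that $F=y^\gamma\chi_t$. The left-hand side of (14) equals

$$|z^\gamma|\sum_{\alpha\in A}|1-\rho_\alpha(z)|\,\|D_y^\alpha F\|, \tag{15}$$

and the factors $|1-\rho_\alpha(z)|$ are bounded.

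In case (ii), $F(y)=\varepsilon^{m+2}F_0(y/\varepsilon)$ for a fixed compactly supported smooth $F_0$. So every norm in (15) is $O(\varepsilon)$.

In case (i), $D_y^\nu\chi_t=O(r^{-|\nu|}/\log t)$ for $\nu\ne0$, uniformly in $y$. Also $D^{\alpha-\nu}y^\gamma=O(r^{|\nu|})$, since $|\alpha|=|\gamma|$. Leibniz's rule gives

$$D_y^\alpha F=\chi_t\,D^\alpha y^\gamma+O(1/\log t).$$

For $\alpha\ne\gamma$ the first term is zero. For $\alpha=\gamma$ it is bounded, and its factor in (15) is $O(t^{-\eta})$. This proves (14). $\square$

We return to the total order case, where $A$ consists of all $\alpha$ with $|\alpha|=m+1$. If $U$ is not a box set, the lemmas apply by Theorem 2.1. The coordinates of $z(t)$ all tend to $+\infty$ or all tend to $-\infty$. At $z(t)$, the function $f_t$ requires a constant in (8) that is at least a positive multiple of $\log t$. Thus (d) fails, and the last assertion of the theorem follows as well. $\square$

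## 4 The Remainder When Higher Order Univariate Moments Are Added

Now let $m_j\ge m$ be arbitrary. In the formula of Nagy and Prékopa, the univariate terms are remainders along fixed lines of nodes. We retain this feature and leave all other nodes unrestricted.

Suppose that, for each $j$, the poised set $U$ has $m_j+1$ points on a line $\Lambda_j$ parallel to the $j$th axis. Every box set has such lines, and they need not meet. Let $T_j$ be the set of $j$th coordinates of these points. Let $\varphi_j(x_j)$ be the restriction of $f$ to $\Lambda_j$, and $\ell_j$ its Lagrange polynomial on $T_j$. Define

$$R_1f(z)=\sum_{j=1}^s\big(\varphi_j(z_j)-\ell_j(z_j)\big),\qquad R_2f=f-Lf-R_1f.$$

Let $A^*$ be the set of mixed $\alpha$ with $|\alpha|=m+1$.

**Theorem 4.1** *For a poised set $U$ with lines $\Lambda_1,\dots,\Lambda_s$ as above, the following are equivalent.*

(a) *$U$ is a box set.*

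(b) *For every $f\in C^{m+1}(\mathbb R^s)$ and $z\in\mathbb R^s$ there are points $\xi_\alpha$ with*

$$R_2f(z)=\sum_{\alpha\in A^*}q_\alpha(z)\,\frac{D^\alpha f(\xi_\alpha)}{\alpha!}.$$

(c) *There is a constant $C$ such that $|R_2f(z)|\le C\sum_{\alpha\in A^*}|q_\alpha(z)|\,\|D^\alpha f\|$ for all $z\in\mathbb R^s$ and all smooth $f$ for which these norms are finite.*

**Proof.** Let $\alpha\in A^*$. The restriction of $q_\alpha$ to $\Lambda_j$ has degree at most $m_j$ and has $m_j+1$ zeros. Hence $q_\alpha$ vanishes on

$$W=U\cup\Lambda_1\cup\dots\cup\Lambda_s.$$

For $k>m$, the coefficient of $x_j^k$ in $q_\alpha$ is unchanged by restriction to $\Lambda_j$, so it is zero. Thus $Lx^\alpha$ has total degree at most $m$.

Clearly (b) implies (c).

*(c) implies (a).* For $f=\omega_{T_j}(x_j)$ the mixed derivatives vanish and $R_1f=f$. So (c) gives $Lf=0$, that is,

$$q_{(m_j+1)e_j}=\omega_{T_j}(x_j). \tag{16}$$

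These polynomials are dominated. If $U$ is not a box set, Lemmas 3.2 and 3.3 therefore apply, with $\sigma$ and $\gamma$ mixed.

The $j$th term of $R_1f_t(z(t))$ is $O(|z_j|^{\gamma_j})$. Indeed, $|\chi_t|\le1$, and $\ell_j$ is a polynomial of degree at most $\gamma_j$ that does not depend on $t$. Since $\gamma$ is mixed, $R_1f_t(z)/z^\gamma\to0$. So $R_2f_t(z)/z^\gamma$ has a nonzero limit, and (14) contradicts (c).

*(a) implies (b).* Now (16) follows from (6), and so $U\subset T_1\times\dots\times T_s$. Consequently $\tilde Lf=Lf+R_1f$ agrees with $f$ on $W$ and depends only on $f|_W$. Also, $\tilde L$ reproduces polynomials of degree at most $m$ and functions of a single variable.

As before, we first derive a divided difference identity on the grid generated by $U\cup\{z\}$, for which $f$ may be taken to be a polynomial. Put $\mathcal E(h)=R_2h(z)$. For a polynomial $g$ we have $\mathcal E((x_i-z_i)g)=\mathcal E((x_i-z_i)\tilde Lg)$. Moreover,

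$$\tilde Lg=\sum_{|\beta|=m,\ \beta\text{ mixed}}[P^\beta;g]\,x^\beta+p(x)+\sum_{j=1}^sh_j(x_j),\qquad\deg p\le m-1,$$

where the $h_j$ are polynomials and $P^\beta\subset U$ is a $\beta$-box. The coefficients are as stated because a mixed divided difference annihilates univariate functions.

Multiply by $x_i-z_i$ and apply $\mathcal E$. A mixed monomial $x^\beta$ yields $q_{\beta+e_i}(z)$, while $p$ and $h_i$ yield zero.

For $j\ne i$, formula (6) gives $q_{me_j+e_i}=(x_i-c)\omega_S(x_j)$, where $|S|=m$ and $c$ is the $i$th coordinate of $\Lambda_j$. Write $h_j=\omega_Sk+r$ with $\deg r\le m-1$. Then

$$(x_i-z_i)h_j=q_{me_j+e_i}\,k+(x_i-c)r+(c-z_i)h_j,$$

so $h_j$ yields $q_{me_j+e_i}(z)k(z_j)$. This vanishes if $z_j\in S$. Otherwise $k(z_j)=[S\cup\{z_j\};h_j]$. This equals the corresponding divided difference of $g$ along $\Lambda_j$, since $\tilde Lg-h_j$ has degree at most $m-1$ in $x_j$.

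We have obtained (11) with two changes. The term $\beta=me_i$ is absent, and for $j\neq i$ the box $P^{me_j}$ consists of the points of $\Lambda_j$ with $x_j\in S\cup\{z_j\}$. Insert the functions (10) and sum over $i$. Each $\alpha\in A^*$ with $q_\alpha(z)\ne0$ contributes exactly one term, namely $q_\alpha(z)$ times a divided difference of $f$ of order $\alpha$. This gives (b). $\square$

## 5 Dual Feasible Bases and the Bivariate Case

By Theorem 3.1, the bases to which the sign argument based on (3) can be applied are precisely the box sets in $Z$. Call a basis *universal* for the minimization (maximization) problem if it is dual feasible there for every discrete convex function of order $m+1$.

**Theorem 5.1** *Consider the total order case.*

(a) *A box set $U\subset Z$ is universal for the minimization (maximization) problem if and only if all $q_\alpha$, $|\alpha|=m+1$, are nonnegative (nonpositive) on $Z$.*

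(b) *Let $s=2$ and $|Z_1|,|Z_2|\ge m+2$. Each of the two problems has exactly $2^m$ universal box sets. They are the sets*

$$\{(a_k,b_l):\ k+l\le m\} \tag{17}$$

*obtained as follows. Each of $a_0,\dots,a_m$ is, in turn, the least or the greatest unused element of $Z_1$. The $b_l$ are chosen likewise from $Z_2$, with $b_l$ taken from the same end as $a_{m-l}$. The number of $a_k$ taken from the upper end is even for minimization and odd for maximization.*

**Proof.** Sufficiency in (a) follows from (9). Necessity follows by taking $f=x^\alpha$.

For (b), use (6) to write

$$q_{(k,m+1-k)}=\omega_{S_k}(x_1)\,\omega_{S'_{m+1-k}}(x_2),\qquad|S_k|=|S'_k|=k.$$

By Theorem 2.1, $U$ contains $S_k\times S'_{m+2-k}$ for $1\le k\le m+1$. For $k\le m$, the polynomial $q_{(k+1,m-k)}$ vanishes on this box. Since $|S'_{m+2-k}|>|S'_{m-k}|$, we get $S_k\subset S_{k+1}$. Similarly, $S'_k\subset S'_{k+1}$. Write $S_k=\{a_0,\dots,a_{k-1}\}$ and $S'_k=\{b_0,\dots,b_{k-1}\}$. Then $U$ contains (17), and equals it by cardinality. Conversely, every staircase (17) is a box set.

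No factor $\omega_{S_k}$ or $\omega_{S'_k}$ vanishes on the whole of $Z_1$ or $Z_2$, respectively. So the condition in (a) requires each factor to have constant sign there. Comparing consecutive factors, this means that $a_k$ is an extreme element of $Z_1\setminus S_k$, and likewise for $b_l$.

Put $\epsilon_k=1$ if $a_k$ is taken from the lower end, and $\epsilon_k=-1$ otherwise. Define $\epsilon'_l$ similarly. The sign of $q_{(k,m+1-k)}$ on $Z$ is

$$\epsilon_0\cdots\epsilon_{k-1}\,\epsilon'_0\cdots\epsilon'_{m-k}.$$

These signs coincide if and only if $\epsilon_k=\epsilon'_{m-k}$ for $k=0,\dots,m$. Their common value is then $\epsilon_0\cdots\epsilon_m$. Different sign sequences give different polynomials $q_\alpha$, and hence different bases. $\square$

The rule in (b) is that of the Min and Max Algorithms of Nagy and Prékopa (2000, Section 5), with $|K_1|=|K_2|=1$. Under the assumptions of (b), these algorithms therefore produce every universal basis that has a Cauchy remainder.

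## 6 Examples

**Example 6.1** *A universal basis without a Cauchy remainder.* Let $s=m=2$ in the total order case, and denote the variables by $x,y$. For an integer $a\ge1$ put

$$U=\{(0,0),\ (0,1),\ (a,1),\ (a+1,1),\ (a,2),\ (a+1,2)\}.$$

A quadratic vanishing on $U$ is divisible by $y-1$, and its linear cofactor vanishes at three noncollinear points. So $U$ is poised. It contains no $(0,2)$-box, and hence (3) fails.

Nevertheless, $U$ is universal for the minimization problem on $\{0,\dots,n_1\}\times\{0,\dots,n_2\}$ whenever $a+1\le n_1\le2a+1$ and $n_2\ge2$.

To see this, let $f$ be discrete convex of order 3. After subtracting $Lf$, we may assume that $f=0$ on $U$. The univariate remainder formula gives $f(x,1)\ge0$. Put

$$h(x)=f(x,2)-f(x,1),\qquad d(x)=f(x,2)-2f(x,1)+f(x,0).$$

The function $h$ is convex and vanishes at $a$ and $a+1$. So $h\ge0$, and $h(x)\le h(0)$ for $x\le a+1$. In particular $f(x,2)\ge0$. The function $d$ is nondecreasing, and $d(0)=h(0)\geq0$.

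For $y>2$ we have $[x;\{1,2,y\};f]\ge d(x)/2\ge0$, and therefore

$$f(x,y)=f(x,1)+(y-1)h(x)+(y-1)(y-2)\,[x;\{1,2,y\};f]\ge0. \tag{18}$$

It remains to consider $y=0$. For $x\le a+1$,

$$f(x,0)=f(x,1)+d(x)-h(x)\ge0.$$

For $a+1<x\le2a+1$, the value $f(x,0)$ is at least that of the quadratic interpolating $f(\cdot,0)$ at $0,a,a+1$. Thus

$$f(x,0)\ge d(a+1)\frac{x(x-a)}{a+1}-d(a)\frac{x(x-a-1)}{a}\ge d(a)\frac{x(2a+1-x)}{a(a+1)}\ge0.$$

This proves universality. The classification of all universal bases is therefore a different question from ours, and we leave it open.

The proof of (18) works for $x\ge a+1$, $y\ge2$ on any grid containing $U$. Hence $U$ satisfies the condition of Theorem 3.1(c) at the greatest point, and it satisfies (8) with $C=1$ in the upper orthant. So one orthant does not suffice in that theorem.

**Example 6.2** *A bounded region does not suffice.* Let $s=3$, $m=1$ in the total order case, and

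$$U=\{(0,0,0),\ (1,0,0),\ (0,1,0),\ (1,1,1)\}.$$

This is not a box set, since no two nodes lie on a line parallel to the third axis. We have $q_{2e_j}=x_j(x_j-1)$ and $q_{ij}:=q_{e_i+e_j}=x_ix_j-x_3$ for $i<j$.

Let $M_j$ be linear interpolation in $x_j$ at $0$ and $1$, and put $g=M_1M_2M_3f$. Then $Lg=Lf$ and

$$f-g=(I-M_1)f+M_1(I-M_2)f+M_1M_2(I-M_3)f.$$

Since $g$ is multilinear and $x_1x_2x_3-x_3=x_2q_{13}+q_{23}$, we also have

$$g-Lg=q_{12}\,(\partial_1\partial_2g)|_{x_3=0}+q_{13}\,\partial_1\partial_3g+q_{23}\,(\partial_2\partial_3g)|_{x_1=1}.$$

Together, these identities write $f-Lf$ on all of $\mathbb R^3$ as a sum of six terms. Each is $q_\alpha$ times a linear operator applied to $D^\alpha f$. This is a good error formula in de Boor's sense.

For $z\in[0,1]^3$, each of these operators is a convex combination of divided differences of order $\alpha$. So (3) holds throughout the unit cube. By Theorem 3.1, however, (8) holds on $\mathbb R^3$ with no constant.
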